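# A Short Proof of Consistent Change Point Detection With Normalized Fused LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**—Owrang, Malek-Mohammadi, Proutiere and Jansson proved that the normalized fused LASSO recovers the change points of a piecewise constant signal as the noise vanishes. We give a simpler proof. Averaging two adjacent samples of the estimate shows that it can jump only where the data jump by more than an explicit threshold. Consistency follows for the full range of regularization parameters in the original result, without the irrepresentable condition or a dual certificate. We also obtain the original deterministic detection criterion from a single identity.

**Index Terms**—Change point detection, fused LASSO, weighted total variation, sign consistency.

## I. INTRODUCTION

LOCATING the steps of a noisy piecewise constant signal is a basic task in genomic profiling, time-series segmentation and fault diagnosis. A popular tool is total variation denoising [1], known in statistics as the fused LASSO (FL) [2]. However weak the noise, FL tends to insert false steps between two true steps of the same sign [3]. Owrang *et al.* [4] showed that the defect disappears when the $j$th difference of a signal of length $N$ is penalized with weight $\sqrt{j(N-j)/N}$. They called this method the normalized FL (NFL). Bleakley and Vert [5] had used the same weights and analyzed them for one change point shared by many signals.

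The main result of [4] has two parts: a deterministic criterion for exact detection (Theorem 1 there), and consistency as the noise level tends to zero. The criterion is an instance of the certificate method for LASSO [6]–[8]. Consistency is deduced from it by verifying the irrepresentable condition [9], using a matrix formula from [3].

In this paper, we prove both parts, independently of each other, by comparing values of the objective function. No outside result is needed. The key step is that a false jump can be removed at a profit by averaging the two samples that form it.

This step has precedents. Comparing a minimizer with a flattened copy of itself is a familiar device for unweighted total variation; see, e.g., [10]. The closest result we know is [11, Prop. 3.7(i)], in continuous time: a concave corner of the weight forces a plateau in the solution if the data are continuous there. The concavity of the NFL weights also appears in [12], as diagonal dominance of an inverse Gram matrix. Our contribution is the two-sample argument and the direct proof of consistency that it gives.

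## II. FROM THE IRREPRESENTABLE CONDITION TO LOCAL AVERAGING

### A. Model

We observe $\mathbf y=\mathbf m^*+\sigma\boldsymbol\epsilon\in\mathbb R^N$. The distribution of $\boldsymbol\epsilon$ is arbitrary but does not depend on $\sigma$. Write $(\mathbf{Dm})_j=m_{j+1}-m_j$ for $1\le j<N$. The set of change points is $\mathcal S=\operatorname{supp}(\mathbf{Dm}^*)$, with $K=|\mathcal S|\ge1$. We impose no spacing condition on $\mathcal S$.

Let $w_j=\sqrt{j(N-j)/N}$ for $0\le j\le N$, and let $\mathbf W=\operatorname{diag}(w_1,\dots,w_{N-1})$. For $\lambda>0$, the NFL estimate $\hat{\mathbf m}$ is the minimizer of the strictly convex function

$$\Phi(\mathbf m)=\tfrac12\|\mathbf y-\mathbf m\|_2^2+\lambda\|\mathbf{WDm}\|_1. \tag{1}$$

The results of [4] are stated in LASSO coordinates. Let $\mathbf A\in\mathbb R^{N\times(N-1)}$ have entries $j/N-1$ for $i\le j$ and $j/N$ for $i>j$, and put $\tilde{\mathbf A}=\mathbf{AW}^{-1}$. The columns of $\tilde{\mathbf A}$ sum to zero, and $\mathbf{WD}\tilde{\mathbf A}=\mathbf I$. Thus $\tilde{\mathbf A}$ is injective, and every $\mathbf m$ equals $\bar m\mathbf 1+\tilde{\mathbf A}\mathbf x$ with $\mathbf x=\mathbf{WDm}$, where a bar denotes the mean. It follows that $\Phi(\mathbf m)=\frac N2(\bar y-\bar m)^2+F(\mathbf x)$, where

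$$F(\mathbf x)=\tfrac12\|\tilde{\mathbf y}-\tilde{\mathbf A}\mathbf x\|_2^2+\lambda\|\mathbf x\|_1,\qquad \tilde{\mathbf y}=\mathbf y-\bar y\mathbf 1=\tilde{\mathbf A}\tilde{\mathbf x}^*+\sigma\tilde{\boldsymbol\epsilon}. \tag{2}$$

Here $\tilde{\mathbf x}^*=\mathbf{WDm}^*$ and $\tilde{\boldsymbol\epsilon}=\boldsymbol\epsilon-\bar\epsilon\mathbf 1$. The minimizer of $F$ is therefore $\hat{\mathbf x}=\mathbf{WD}\hat{\mathbf m}$.

A subscript $\mathcal S$ or $\mathcal S^c$ selects entries or columns. We write

$$\mathbf s=\operatorname{sgn}(\tilde{\mathbf x}^*_{\mathcal S}),\quad \mathbf G=\tilde{\mathbf A}_{\mathcal S}^T\tilde{\mathbf A}_{\mathcal S},\quad \tilde{\mathbf A}_{\mathcal S}^\dagger=\mathbf G^{-1}\tilde{\mathbf A}_{\mathcal S}^T,\quad \Pi_{\mathcal S}^\perp=\mathbf I-\tilde{\mathbf A}_{\mathcal S}\tilde{\mathbf A}_{\mathcal S}^\dagger.$$

Detection is *exact* if $\operatorname{supp}(\hat{\mathbf x})=\mathcal S$ and $\operatorname{sgn}(\hat{\mathbf x}_{\mathcal S})=\mathbf s$.

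### B. The Existing Argument

It is shown in [4] that $\Pr(\operatorname{supp}(\hat{\mathbf x})=\mathcal S)\to1$ as $\sigma\to0$ whenever

$$\lambda\sqrt K<\Lambda_{\min}(\mathbf G)\,\min_{i\in\mathcal S}|\tilde x_i^*|, \tag{3}$$

where $\Lambda_{\min}$ is the smallest eigenvalue. The proof has four stages.

1. The entries of $\mathbf A_{\mathcal S^c}^T\mathbf A_{\mathcal S}(\mathbf A_{\mathcal S}^T\mathbf A_{\mathcal S})^{-1}$ are taken from [3, Lemmas 2.5 and 2.6].
2. The weighted row sums of this matrix are bounded, segment by segment, using the concavity of the weights. This gives the irrepresentable condition.
3. The LASSO optimality conditions are solved on $\mathcal S$ to obtain the detection criterion.
4. The criterion is verified for small $\sigma$ by means of stage 2 and a norm bound.

Our proof of consistency keeps only the concavity and the norm bound.

### C. Averaging Two Samples

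The points $(j,w_j)$ lie on the upper half of an ellipse, which is strictly concave. Hence

$$\kappa_j=2w_j-w_{j-1}-w_{j+1}>0,\qquad 1\le j<N.$$

**Lemma 1.** *If $|y_{j+1}-y_j|\le\lambda\kappa_j$, then $\hat m_{j+1}=\hat m_j$.*

*Proof.* Put $d=y_{j+1}-y_j$ and $\delta=\hat m_{j+1}-\hat m_j$. Replace both $\hat m_j$ and $\hat m_{j+1}$ by their average.

The jump at $j$ disappears, and each neighboring jump changes by $\delta/2$. So the penalty in (1) falls by at least $\lambda\kappa_j|\delta|/2$. This includes $j=1$ and $j=N-1$, since $w_0=w_N=0$.

The two affected residuals keep their sum, while their difference changes from $d-\delta$ to $d$. So the quadratic term changes by $[d^2-(d-\delta)^2]/4=d\delta/2-\delta^2/4$. Since $\hat{\mathbf m}$ is a minimizer,

$$0\le\frac{d\delta-\lambda\kappa_j|\delta|}{2}-\frac{\delta^2}{4}\le-\frac{\delta^2}{4}.$$

Thus $\delta=0$. $\square$

The lemma shows what normalization achieves. The constant weights of FL have zero second differences in the interior, so the same argument leaves FL no margin against noise. NFL has a positive margin at every position, whatever the directions of the true steps.

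## III. PERFORMANCE ANALYSIS OF NFL

We begin with the deterministic criterion [4, Theorem 1]. The inequality (4) is required to be strict there, which is unnecessary.

**Theorem 1.** *Detection is exact for every realization of the noise and every $\lambda>0$ such that*

$$\big\|\sigma\tilde{\mathbf A}_{\mathcal S^c}^T\Pi_{\mathcal S}^\perp\tilde{\boldsymbol\epsilon}+\lambda\tilde{\mathbf A}_{\mathcal S^c}^T\tilde{\mathbf A}_{\mathcal S}^{\dagger T}\mathbf s\big\|_\infty\le\lambda, \tag{4}$$

$$\big\|\sigma\tilde{\mathbf A}_{\mathcal S}^\dagger\tilde{\boldsymbol\epsilon}-\lambda\mathbf G^{-1}\mathbf s\big\|_\infty<\min_{i\in\mathcal S}|\tilde x_i^*|. \tag{5}$$

*Proof.* Define $\mathbf z$ by $\mathbf z_{\mathcal S^c}=\mathbf 0$ and $\mathbf z_{\mathcal S}=\tilde{\mathbf x}_{\mathcal S}^*+\sigma\tilde{\mathbf A}_{\mathcal S}^\dagger\tilde{\boldsymbol\epsilon}-\lambda\mathbf G^{-1}\mathbf s$. By (5), $\operatorname{sgn}(\mathbf z_{\mathcal S})=\mathbf s$. The vector

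$$\mathbf c=\tilde{\mathbf A}^T(\tilde{\mathbf y}-\tilde{\mathbf A}\mathbf z)=\tilde{\mathbf A}^T\big(\sigma\Pi_{\mathcal S}^\perp\tilde{\boldsymbol\epsilon}+\lambda\tilde{\mathbf A}_{\mathcal S}^{\dagger T}\mathbf s\big)$$

has $\mathbf c_{\mathcal S}=\lambda\mathbf s$, so $\mathbf c^T\mathbf z=\lambda\|\mathbf z\|_1$. Expanding the square in (2) around $\mathbf z$ therefore gives

$$F(\mathbf x)-F(\mathbf z)=\tfrac12\|\tilde{\mathbf A}(\mathbf x-\mathbf z)\|_2^2+\sum_j\big(\lambda|x_j|-c_jx_j\big). \tag{6}$$

By (4), $\|\mathbf c\|_\infty\le\lambda$, so the sum is nonnegative. The first term is positive unless $\mathbf x=\mathbf z$. Hence $\hat{\mathbf x}=\mathbf z$. $\square$

The candidate $\mathbf z$ is the classical one [6]–[8], and we claim no new idea in this step. Identity (6) gives optimality and uniqueness at once, without subgradients. The substantive simplification is in the next theorem, whose proof does not use Theorem 1. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

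**Theorem 2.** *Detection is exact whenever*

$$\sigma|\epsilon_{j+1}-\epsilon_j|\le\lambda\kappa_j\quad\text{for all }j\in\mathcal S^c, \tag{7}$$

$$\sigma\|\tilde{\mathbf A}_{\mathcal S}^\dagger\tilde{\boldsymbol\epsilon}\|_\infty+\lambda\|\mathbf G^{-1}\|_\infty<\min_{i\in\mathcal S}|\tilde x_i^*|. \tag{8}$$

*In particular, for every $\lambda>0$ satisfying (3), the probability of exact detection tends to one as $\sigma\to0$.*

*Proof.* For $j\in\mathcal S^c$ we have $y_{j+1}-y_j=\sigma(\epsilon_{j+1}-\epsilon_j)$. So (7) and Lemma 1 give $\hat{\mathbf x}_{\mathcal S^c}=\mathbf 0$.

Let $\mathbf g=\tilde{\mathbf A}_{\mathcal S}^T(\tilde{\mathbf y}-\tilde{\mathbf A}\hat{\mathbf x})$. For $i\in\mathcal S$, adding $t$ to $\hat x_i$ increases $F$ by at most $\lambda|t|-g_it+O(t^2)$, so minimality forces $|g_i|\le\lambda$. Substituting (2) and $\hat{\mathbf x}_{\mathcal S^c}=\mathbf 0$ into the definition of $\mathbf g$ gives

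$$\hat{\mathbf x}_{\mathcal S}-\tilde{\mathbf x}_{\mathcal S}^*=\sigma\tilde{\mathbf A}_{\mathcal S}^\dagger\tilde{\boldsymbol\epsilon}-\mathbf G^{-1}\mathbf g.$$

By (8), every entry on the right has magnitude less than $\min_{i\in\mathcal S}|\tilde x_i^*|$. Hence $\operatorname{sgn}(\hat{\mathbf x}_{\mathcal S})=\mathbf s$.

Finally, $\|\mathbf G^{-1}\|_\infty\le\sqrt K/\Lambda_{\min}(\mathbf G)$. Under (3), each realization of $\boldsymbol\epsilon$ thus satisfies (7) and (8) for all small $\sigma$, so their probability tends to one. $\square$

This completes the proof of both parts of the main result of [4]. Conditions (7) and (8) also give consistency for any tuning with $\lambda\to0$ and $\sigma/\lambda\to0$.

## IV. FURTHER RESULTS

Nothing in this section is needed for the proofs above.

*The irrepresentable condition.* The remaining statement of [4], its Lemma 1, also follows from $\kappa_j>0$ without the matrix formula of [3]. For any sign vector $\mathbf s$, let $\mathbf v=\tilde{\mathbf A}_{\mathcal S}\mathbf G^{-1}\mathbf s$ and $\mathbf u=\tilde{\mathbf A}^T\mathbf v$, so that $\mathbf u_{\mathcal S}=\mathbf s$. The claim is that $|u_j|<1$ on $\mathcal S^c$.

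The vector $\mathbf v$ sums to zero and jumps only on $\mathcal S$. Setting $u_0=u_N=0$, we have $w_ju_j=-(v_1+\dots+v_j)$ for $0\le j\le N$. For $j\in\mathcal S^c$, the equality $v_j=v_{j+1}$ then yields

$$2w_j|u_j|=|w_{j-1}u_{j-1}+w_{j+1}u_{j+1}|\le(2w_j-\kappa_j)\|\mathbf u\|_\infty.$$

So the maximum of $|u_j|$ is attained only on $\mathcal S$, where it equals one. This is a form of the known fact that the CUSUM statistic of a noiseless step signal peaks at a change point [13].

*Sharpness of the threshold.* Fix $j$ and $\tau>0$, and take $y_i=\lambda(w_{i-1}-w_i)+\tau A_{ij}$. Let $\mathbf z$ have the single nonzero entry $z_j=\tau w_j$. Telescoping gives $\mathbf c=\tilde{\mathbf A}^T(\tilde{\mathbf y}-\tilde{\mathbf A}\mathbf z)=\lambda\mathbf 1$, so (6) holds and $\hat{\mathbf x}=\mathbf z$. Thus NFL reports a jump at $j$, while $y_{j+1}-y_j=\lambda\kappa_j+\tau$. The threshold in Lemma 1 cannot be raised.

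Near $j=N/2$, however, $\kappa_j$ is only of order $N^{-3/2}$. For long segments and a fixed noise level, (7) can therefore be much more conservative than (4). This does not affect the limit $\sigma\to0$ studied in [4].

*Vector-valued signals.* Suppose that the samples lie in $\mathbb R^p$ and the penalty is $\lambda\sum_jw_j\|m_{j+1}-m_j\|_2$, as in [5]. Lemma 1 holds with the same proof, reading $d\delta$ as an inner product and $|\cdot|$ as the Euclidean norm. Perturbing the single sample $\hat m_i$ gives $\|y_i-\hat m_i\|_2\le\lambda(w_{i-1}+w_i)\le\lambda\sqrt N$. Consequently,

$$\{j:\|y_{j+1}-y_j\|_2>2\lambda\sqrt N\}\subseteq\{j:\hat m_{j+1}\ne\hat m_j\}\subseteq\{j:\|y_{j+1}-y_j\|_2>\lambda\kappa_j\}.$$

If $\lambda\to0$ and $\sigma/\lambda\to0$, both outer sets equal $\mathcal S$ with probability tending to one. The weighted group FL is therefore consistent in the small-noise limit for any number of change points.

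## V. CONCLUSION

NFL is consistent for a local reason. Its weights are strictly concave, so averaging two unequal adjacent samples lowers the objective unless the data differ there by more than $\lambda\kappa_j$. This excludes false change points, and a norm bound shows that the true ones survive. The argument needs no explicit matrix inverse, irrepresentable condition or dual certificate, and it extends to vector-valued signals. The deterministic criterion of [4] follows separately by expanding one square.
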